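# Sharpness of Monotone Instrument Bounds under Convex Shape Restrictions: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shape restriction is usually combined with a monotone instrument by bounding each treatment arm within each instrument cell and then tightening the bounds across cells. This article determines when that procedure is sharp. Take finitely many treatments, at least three, bounded outcomes, and any closed convex restriction on individual responses that has nonempty interior and allows every constant response. The procedure is sharp for all data if and only if the restriction is monotone treatment response along disjoint chains of treatments. The same holds for a mean-independent instrument. For concave monotone response, with nonnegative outcomes and finitely many positive doses, the article derives all the inequalities that the procedure misses. It also shows that, in the worst case, any formula for the resulting sharp bound that is built from moments by sums, maxima and minima is exponentially long.

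**Keywords:** Monotone Instrumental Variables, Shape Restrictions, Intersection Bounds, Partial Identification

**JEL classification:** C14, C21, C26

## 1 Introduction

Bounds on treatment effects usually draw on two kinds of assumptions. Shape restrictions say that each unit's response is monotone, semi-monotone or concave (Manski 1997; Okumura and Usui 2014), supermodular (Twinam 2017), or smooth (Kim et al. 2018). Instrumental assumptions compare mean responses across subpopulations (Manski 1990; Manski and Pepper 2000). The standard way to combine them is to bound each arm-specific mean within each instrument cell and then tighten these intervals across cells. Park (2025) describes this synthesis as mechanical and observes that its sharpness needs proof, because a single population must produce the means of all arms at once. For monotone treatment response (MTR), Park supplies the missing lemma: every increasing vector of means that lies within the arm-by-arm bounds is attained. Sharp bounds on the average treatment effect (ATE) follow. This leaves open whether the lemma is a general principle or a special property of monotonicity.

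This paper answers that question for all compact convex shape restrictions with nonempty interior. With at least three treatments, the lemma holds exactly for a family of polytopes indexed by forests. The only members that allow every constant response are MTR along disjoint chains. For every restriction outside the family, the lemma fails at every data distribution with full support, and there are data for which the mechanical bounds on means and ATEs are not sharp. This remains so when the shape restriction is imposed again on the means, and when the instrument is mean independent. In particular, every proper strengthening of MTR within this class destroys sharpness.

The paper then solves the leading case in which the procedure fails, the concave monotone response of Manski (1997). With $T$ positive doses, the $T$ familiar lower bounds in each cell belong to a family of $2^{T-1}$ inequalities on weighted sums of marginal effects. Together with the familiar upper bounds, these give the identified set under a monotone instrument. They can sign an effect that the mechanical bounds leave unsigned. They can also encode linear programs, which rules out any short formula of the Manski–Pepper type.

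Sharp bounds under polyhedral restrictions can be computed by linear programming (Demuynck 2015; Lafférs 2019), and random set theory describes identified sets in general (Beresteanu, Molchanov and Molinari 2012). Neither approach says when the analytic bounds are sharp. Particular failures are known in other models. Kurisu, Okamoto and Otsu (2026) find one for monotone instruments with distribution-valued outcomes, and Zhang (2026) finds one for smooth response combined with smooth selection. Boushehrian et al. (2026) show that sharp bounds in the discrete instrumental variable model need exponentially many linear terms. Such a count does not exclude a short nested formula, since the Manski–Pepper bound itself has exponentially many linear pieces. The lower bound here allows arbitrary nesting. To my knowledge, no earlier work classifies the convex shape restrictions for which the mechanical bounds are sharp.

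## 2 Theoretical Results

The treatment $D$ takes values in $\{1,\dots,T\}$. The instrument $Z$ takes each value in $\{1,\dots,K\}$ with positive probability. The data are the distribution of $(Y,D,Z)$, and $P_z$ denotes the law of $(D,Y)$ in the cell $Z=z$. Write $n_z(d)=\mathbb E[Y(d)\mid Z=z]$, and let $e_d$ be the $d$th unit vector. Data are *compatible* if some population that satisfies the assumptions generates them.

**Assumption 1** (SUTVA and exclusion). *Each unit has a response vector $Y(\cdot)=(Y(1),\dots,Y(T))$, and $Y=Y(D)$.*

**Assumption 2** (MIV: Monotone instrumental variable). *$n_z(d)\le n_{z+1}(d)$ for all $d$ and all $z<K$.*

**Assumption 3** (Convex shape restriction). *$Y(\cdot)\in C$, where $C\subseteq[0,1]^T$ is a known closed convex set with nonempty interior on which every coordinate attains both 0 and 1.*

The last clause of Assumption 3 normalizes the range of each potential outcome. The interior condition excludes exact linear relations among potential outcomes, such as linear response. *Mean independence* is Assumption 2 with equalities.

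A unit observed at $(D,Y)=(d,v)$ has its response in the slice $C_{d,v}=\{y\in C:y(d)=v\}$. Let $\mathcal A(P)$ be the set of mean response vectors attainable in a cell with law $P$. It is the Aumann expectation of the random slice $C_{D,Y}$. Hence it is compact and convex, with support function

$$\max_{n\in\mathcal A(P)}c\cdot n=\mathbb E_P[h(c;D,Y)],\qquad h(c;d,v)=\max_{y\in C_{d,v}}c\cdot y \tag{1}$$

(Molchanov 2005, Chapter 2). Populations can be chosen separately in different cells. The identified set for the array $(n_z)$ therefore consists of the arrays that satisfy MIV and have $n_z\in\mathcal A(P_z)$ for every $z$.

Let $\mathcal B(P)$ be the smallest coordinate box containing $\mathcal A(P)$. Its sides are the sharp arm-specific bounds within the cell. Put

$$\mathcal M(P)=C\cap\mathcal B(P).$$

The *mechanical bounds* on a mean or an ATE are its extreme values over arrays that satisfy MIV and have $n_z\in\mathcal M(P_z)$ for every $z$. They are valid because $\mathcal A(P)\subseteq\mathcal M(P)$. They are at least as tight as the running maxima and minima of Manski and Pepper (2000), so the negative results below apply to those bounds too. Lemma 1 of Park (2025) states that $\mathcal A(P)=\mathcal M(P)$ under MTR.

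One more definition is needed. Divide the treatments into groups, and let the treatments of each group be the edges of a tree. Deleting edge $d$ splits the nodes of its tree into two *sides*. Choose one and call it $H_d$. The corresponding *forest restriction* is the set of vectors

$$y(d)=\nu(H_d)$$

obtained by placing an arbitrary probability distribution $\nu$ on the nodes of each tree. The vector $y$ determines $\nu$, because the mass at a node is one minus the masses of its branches.

A single edge leaves its treatment unrestricted. A path whose chosen sides are nested gives the chain $0\le y(d_1)\le\dots\le y(d_k)\le1$, which is MTR. A star whose chosen sides are its leaves gives $y\ge0$ and $\sum_d y(d)\le1$.

**Proposition 1.** *Let $T\ge3$ and maintain Assumptions 1–3.*

*(i) If $C$ is a forest restriction, then $\mathcal A(P)=\mathcal M(P)$ for every $P$. The mechanical bounds on all means and ATEs are sharp for all compatible data.*

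*(ii) If $C$ is not a forest restriction, then $\mathcal A(P)\ne\mathcal M(P)$ for every $P$ with full support on $\{1,\dots,T\}\times[0,1]$. Moreover, there are a treatment $g$ and compatible data, with $K=2T-1$ and full support in every cell, for which the mechanical bounds on $\mathbb E[Y(g)]$ and on every $\mathbb E[Y(g)-Y(d)]$, $d\neq g$, are not sharp.*

*(iii) A forest restriction contains all constant responses if and only if it is MTR along disjoint chains, where chains of one treatment are allowed.*

*Parts (i) and (ii) also hold with mean independence in place of MIV.*

*Proof.* Part (i) is proved here, and the remaining proofs follow the references. Both $\mathcal A(P)$ and $\mathcal M(P)$ are products over the trees, so fix one tree with node set $V$. Let $\Delta(H)$ be the set of distributions on $H\subseteq V$. An observation $(d,v)$ confines $\nu$ to $v\Delta(H_d)+(1-v)\Delta(V\setminus H_d)$ if $d$ is an edge of this tree, and to $\Delta(V)$ otherwise. By (1), the attainable set is $\sum_Hq_H\Delta(H)$, where $q$ is a probability distribution on the sides and $V$.

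Put $\bar q(W)=\sum_{H\subseteq W}q_H$. The minimum of $\nu(W)$ over the attainable set is $\bar q(W)$. Thus the box constraints say that $\nu(H)\ge\bar q(H)$ for every side $H$. By the weighted marriage theorem (Artstein 1983), $\nu$ is attainable if and only if $\nu(W)\ge\bar q(W)$ for every $W\subseteq V$. This is trivial for $W=V$.

Any two sides are nested, are disjoint, or cover $V$. For $W\ne V$, the maximal sides contained in $W$ are therefore disjoint. Adding their box constraints gives $\nu(W)\ge\bar q(W)$. ∎

The main content is part (ii). Combined with part (iii), it covers every proper subset of the MTR polytope that satisfies Assumption 3 and contains the constants. Examples are concave monotone response, convex monotone response, and monotone response with a binding Lipschitz bound. It also covers supermodularity on a grid, and monotonicity in any partial order that is not a disjoint union of chains. The condition $T\ge3$ is necessary. With two treatments, every slice is a segment parallel to an axis, so $\mathcal A(P)$ is a rectangle for every $C$.

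For binary outcomes, no convexity assumption is needed. Let the admissible responses be any subset of $\{0,1\}^T$ whose convex hull $C$ has nonempty interior. Then $C_{d,v}=vC_{d,1}+(1-v)C_{d,0}$, and the two end slices are convex hulls of admissible responses. Replacing $Y$ by a binary variable with the same conditional mean changes neither $\mathcal A(P)$ nor $\mathcal M(P)$. For $T\ge3$, the mechanical bounds are thus sharp for all binary data exactly when $C$ is a forest restriction.

Part (ii) rests on the following lemma. For distinct treatments $d$ and $f$, let $Q_{df}$ be the projection of $C$ onto these two coordinates. For $a\in Q_{df}$, let $X_a\subseteq\mathbb R^{T-2}$ be the set of values of the other coordinates that complete $a$ to a point of $C$.

**Lemma 1.** *Let $T\ge3$, let $C$ satisfy Assumption 3, and suppose that $\mathcal A(P)=\mathcal M(P)$ for every $P$ supported on two points. Then, for all $d\ne f$ and all $a,b\in Q_{df}$,*

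$$X_{(a+b)/2}=\tfrac12X_a+\tfrac12X_b. \tag{2}$$

To see the idea, take two units whose responses to $(d,f)$ are $a$ and $b$. One can observe the first unit at $d$ and the second at $f$, or the reverse. Once the means of these two arms are fixed, both designs reveal $a$ and $b$, so they carry the same information. They nevertheless produce different boxes, and the proof shows that the two boxes can give the same answer only if neither cuts anything off. Identity (2) then forces the forest structure.

The next result finds what the mechanical bounds miss under diminishing returns. Treatment $j$ is now a dose $t_j$, with $0<t_1<\dots<t_T$. As in Manski (1997), outcomes are nonnegative and need no upper bound.

**Assumption 4** (Concave MTR). *$\mathbb E[Y]<\infty$ and $Y(\cdot)\in\mathcal C$, where $\mathcal C$ consists of the vectors of values at $t_1,\dots,t_T$ of nonnegative, nondecreasing, concave functions on $[0,\infty)$.*

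For each set $J\subseteq\{1,\dots,T\}$ containing 1, define the weights

$$\lambda^J_j=\prod_{i\le j,\ i\notin J}\frac{t_{i-1}}{t_i},\qquad j=1,\dots,T,$$

and set $n_z(0)=0$.

**Proposition 2.** *Under Assumptions 1, 2 and 4, an array $(n_z)$ belongs to the identified set if and only if it satisfies MIV and, for every $z$, $n_z\in\mathcal C$ and*

$$n_z(j)\le\mathbb E\big[Y\max(t_j/t_D,1)\mid Z=z\big]\quad\text{for all }j, \tag{3}$$

$$\sum_{j\in J}\lambda^J_j\,\big(n_z(j)-n_z(j-1)\big)\ \ge\ \mathbb E\big[Y\lambda^J_D\mid Z=z\big]\quad\text{for all }J\ni1. \tag{4}$$

For $J=\{1,\dots,j\}$, inequality (4) reads $n_z(j)\ge\mathbb E[Y\min(t_j/t_D,1)\mid Z=z]$. These $T$ inequalities and (3) are Manski's bounds, and they are all that the mechanical procedure keeps from the data. Every other $J$ restricts marginal effects over separated ranges of doses. For example, an instrument that shows the mean outcome at a low dose to be small can force a positive marginal effect at a high dose.

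The data in a cell enter (3) and (4) only through the vector $w$ with entries $w_i=\mathbb E[Y\,\mathbb I[D=i]\mid Z=z]$. Every $w\ge0$ occurs, for instance with $D$ uniform and $Y=Tw_D$. Define $v_j(i)=\min(t_i/t_j,1)$ and $n^\circ=\sum_jv_j$. The vector $n^\circ$ is interior to $\mathcal C$, so the next lemma shows that no inequality in (4) can be dropped.

**Lemma 2.** *Let $T\ge2$. For every $J\ni1$ there is a positive vector $w^J$ such that, at $n_z=n^\circ$, inequality (4) holds with equality for $J$ and all other inequalities in (3) and (4) are strict.*

One might still hope to solve these inequalities in closed form, as Park does under MTR. Call a *formula* a binary tree whose leaves are moments $\mathbb E[\phi(Y,D,Z)]$ and whose internal nodes are $+$, $\max$ or $\min$. The functions $\phi$ are arbitrary and may depend on the doses and on the law of $(D,Z)$. Conditional means are therefore allowed as leaves, and subtraction and scalar multiplication can be absorbed into the leaves. The bounds of Manski and Pepper (2000) and Park (2025) are formulas with $O(K^2)$ leaves.

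**Proposition 3.** *Maintain Assumptions 1, 2 and 4, with doses $t_j=2^j$ and $(D,Z)$ uniformly distributed.*

*(i) Let $\Pi=\{x\in[0,1]^k:a_q\cdot x\ge b_q,\ q=1,\dots,R\}$ be nonempty, where $a_q\in\{-1,0,1\}^k$ and $|b_q|\le k$. Suppose that the first and last constraints are $\sum_ix_i\ge b_1$ and $\sum_ix_i\le b_1$. With $T=4k+1$ and $K=2T+R$, there are compatible data for which the sharp upper bound on $\mathbb E[Y(3)-Y(1)]$ equals*

$$\alpha+\beta\max_{x\in\Pi}x_1,$$

*where $\alpha$ and $\beta>0$ do not depend on $b$.*

*(ii) For every $r\ge1$, with $T=16r+17$ and $K=40r+44$, any formula that equals this sharp upper bound for all compatible data has at least $2^{r/7}$ leaves.*

The condition on the first and last constraints can always be met by adjoining the variables $1-x_i$. Part (ii) does not rely on any complexity conjecture. It concerns formulas, and it does not exclude algorithms that reuse intermediate values, such as linear programming.

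## 3 Numerical Example

Let the doses be 1, 2 and 3, and let $Z$ take two equally likely values. In cell 1, half of the units are observed at $(D,Y)=(1,1)$ and half at $(3,3)$. In cell 2, all units are observed at $(1,1)$. Table 1 reports bounds on the effect of moving from dose 2 to dose 3.

**Table 1: Bounds on $\mathbb E[Y(3)-Y(2)]$ under MIV**

| Shape restriction | Mechanical | Sharp |
|---|---|---|
| MTR | $[0,\ 9/4]$ | $[0,\ 9/4]$ |
| MTR with increments at most 1 | $[0,\ 1]$ | $[1/4,\ 1]$ |
| Concave MTR | $[0,\ 1]$ | $[1/4,\ 1]$ |

*Note: Outcomes lie in $[0,3]$ in the first two rows.*

The first row follows from Park's formulas. In each of the other two rows, the boxes are $[1,2]\times[\frac32,\frac52]\times[2,3]$ in cell 1 and $\{1\}\times[1,2]\times[1,3]$ in cell 2. The vector $(1,2,2)$ has the required shape and lies in both boxes, so the mechanical bounds allow a zero effect.

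No admissible population has a zero effect. MIV gives $n_1(1)\le n_2(1)=1$, which forces the units observed at $(3,3)$ to have the response $(1,2,3)$. The effect in cell 1 is therefore at least $1/2$. Under concavity, the same conclusion follows from inequality (4) with $J=\{1,3\}$:

$$n_1(1)+\tfrac12\big(n_1(3)-n_1(2)\big)\ge\tfrac54 .$$

The lower bound $1/4$ is attained when the other units in cell 1 have response $(1,1,1)$ and the units in cell 2 have response $(1,2,2)$. The upper bound 1 follows from the increment bound, or from $n_z(3)-n_z(2)\le n_z(1)\le1$ under concavity. It is attained when every unit has response $(1,2,3)$. Three treatments and a binary instrument are thus enough for the mechanical procedure to lose the sign of an effect.

## References

Artstein, Zvi. 1983. "Distributions of random sets and random selections." *Israel Journal of Mathematics* 46(4):313–324.

Ben-Tal, Aharon and Arkadi Nemirovski. 2001. "On polyhedral approximations of the second-order cone." *Mathematics of Operations Research* 26(2):193–205.

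Beresteanu, Arie, Ilya Molchanov and Francesca Molinari. 2012. "Partial identification using random set theory." *Journal of Econometrics* 166(1):17–32.

Boushehrian, Arefe, Mohammad Reza Badri, Sina Akbari and Negar Kiyavash. 2026. "Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models." arXiv:2604.12802.

Brent, Richard P. 1974. "The parallel evaluation of general arithmetic expressions." *Journal of the ACM* 21(2):201–206.

Buneman, Peter. 1971. "The recovery of trees from measures of dissimilarity." In *Mathematics in the Archaeological and Historical Sciences*. Edinburgh University Press, pp. 387–395.

Demuynck, Thomas. 2015. "Bounding average treatment effects: A linear programming approach." *Economics Letters* 137:75–77.

Kim, Wooyoung, Koohyun Kwon, Soonwoo Kwon and Sokbae Lee. 2018. "The identification power of smoothness assumptions in models with counterfactual outcomes." *Quantitative Economics* 9(2):617–642.

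Kurisu, Daisuke, Yuta Okamoto and Taisuke Otsu. 2026. "Monotone response for random objects." arXiv:2608.00772.

Lafférs, Lukáš. 2019. "Bounding average treatment effects using linear programming." *Empirical Economics* 57:727–767.

Manski, Charles F. 1990. "Nonparametric bounds on treatment effects." *American Economic Review* 80(2):319–323.

Manski, Charles F. 1997. "Monotone treatment response." *Econometrica* 65(6):1311–1334.

Manski, Charles F. and John V. Pepper. 2000. "Monotone instrumental variables: With an application to the returns to schooling." *Econometrica* 68(4):997–1010.

Molchanov, Ilya. 2005. *Theory of Random Sets.* Springer.

Okumura, Tsunao and Emiko Usui. 2014. "Concave-monotone treatment response and monotone treatment selection: With an application to the returns to schooling." *Quantitative Economics* 5(1):175–194.

Park, Kyungtae. 2025. "Sharp bound for average treatment effects with monotone instrument variables." Manuscript, Stanford University.

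Rockafellar, R. Tyrrell. 1970. *Convex Analysis.* Princeton University Press.

Twinam, Tate. 2017. "Complementarity and identification." *Econometric Theory* 33(5):1154–1185.

Yarotsky, Dmitry. 2017. "Error bounds for approximations with deep ReLU networks." *Neural Networks* 94:103–114.

Zhang, Junzhe. 2026. "Sharp bounds on continuous treatment effects under unobserved confounding." arXiv:2610.33278.

## Proof of Lemma 1

A *convex body* is a compact convex set with nonempty interior. A boundary point is *smooth* if it has a unique outer unit normal. This proof and the next use the following standard facts (Rockafellar 1970).

- Smooth points are dense in the boundary of a convex body, and the body is the intersection of its supporting half-spaces at these points.
- A finite concave function is continuous, and almost everywhere differentiable, on the interior of its domain. If it is upper semicontinuous, it is continuous along every closed segment in its domain.

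Fix $d\ne f$ and write $Q=Q_{df}$. If $a$ is interior to $Q$, then $X_a$ is a convex body in $\mathbb R^{T-2}$. For $\sigma\in\mathbb R^{T-2}$, put

$$F_\sigma(a)=\max_{x\in X_a}\sigma\cdot x.$$

This function is concave and upper semicontinuous on $Q$. Let $\Sigma$ be the set of signed coordinate vectors of $\mathbb R^{T-2}$. First take interior points $a,b$ of $Q$ at which $F_\sigma$ is differentiable for every $\sigma\in\Sigma$. Put $m=(a+b)/2$ and $A=\frac12X_a+\frac12X_b$, so that $A$ is a convex body contained in $X_m$.

Let $P$ put mass $1/2$ on each of $(d,a_d)$ and $(f,b_f)$. A point of $\mathcal A(P)$ has the form $(y+y')/2$ with $y,y'\in C$, $y(d)=a_d$ and $y'(f)=b_f$. It projects to $m$ exactly when $y$ projects to $a$ and $y'$ projects to $b$. The section of $\mathcal A(P)$ over $m$ is therefore $A$. Since $\mathcal A(P)=\mathcal M(P)$, we have $A=X_m\cap B_1$, where $B_1$ is the box

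$$\sigma\cdot x\le\tfrac12\max_{a'\in Q:\,a'_d=a_d}F_\sigma(a')+\tfrac12\max_{b'\in Q:\,b'_f=b_f}F_\sigma(b'),\qquad\sigma\in\Sigma. \tag{5}$$

The law on $(f,a_f)$ and $(d,b_d)$ likewise gives $A=X_m\cap B_2$, where $B_2$ is defined by (5) with $d$ and $f$ exchanged.

Suppose that $A\ne X_m$. A segment from the interior of $A$ to a point of $X_m\setminus A$ crosses the boundary of $A$ in the interior of $X_m$. Hence $A$ has a smooth boundary point $x$ that is interior to $X_m$. Some constraint of $B_1$ and some constraint of $B_2$ must bind at $x$. By smoothness they have the same normal $\sigma$, and

$$\sigma\cdot x=\tfrac12F_\sigma(a)+\tfrac12F_\sigma(b).$$

Equality in (5) and in its counterpart for $B_2$ now shows that each of $a$ and $b$ maximizes $F_\sigma$ along both coordinate lines through it. The gradient of $F_\sigma$ vanishes at both points, so both are global maximizers. Thus $\sigma\cdot x\ge F_\sigma(m)$, which is impossible for an interior point $x$ of $X_m$.

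This proves (2) for a dense set of pairs $(a,b)$. By continuity, every $F_\sigma$ with $\sigma\in\mathbb R^{T-2}$ satisfies the midpoint identity on the interior of $Q$, and so is affine there. Continuity along segments makes it affine on all of $Q$. The two sides of (2) then have the same support function for all $a,b\in Q$. ∎

## Proof of Proposition 1

Steps 1–3 show that equality of $\mathcal A(P)$ and $\mathcal M(P)$ at one law with full support makes $C$ a forest restriction. Step 4 completes part (ii), and Step 5 proves part (iii).

**Step 1: Equality at one law with full support implies equality at every law.** Let $P$ have full support. Given $c\ne0$, choose $d$ such that $c$ is not a multiple of $e_d$. For $0<v<1$ the slice $C_{d,v}$ has dimension $T-1$, so $h(c;d,v)+h(-c;d,v)>0$. By (1), $\mathcal A(P)$ has positive width in every direction and hence has nonempty interior.

Suppose that $\mathcal A(P)=C\cap\mathcal B(P)$, and let $h_C$ be the support function of $C$. When two convex bodies have a common interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar 1970, Corollary 16.4.1). Each $c$ therefore has a decomposition $c=c^0+c^1$ such that

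$$h(c;D,Y)\le h_C(c^0)+\sum_gh(c^1_ge_g;D,Y) \tag{6}$$

holds with equality after taking expectations under $P$.

Inequality (6) holds pointwise by subadditivity, so it is an equality almost surely. Each $h(c;d,v)$ is concave and upper semicontinuous in $v\in[0,1]$, and hence continuous. Full support makes (6) an equality at every $(d,v)$. Now integrate it under any law $P'$. The left side becomes the support function of $\mathcal A(P')$ at $c$. The right side becomes an upper bound for $c\cdot n$ over $\mathcal M(P')$. Thus $\mathcal A(P')=\mathcal M(P')$, and Lemma 1 applies.

**Step 2: All extreme points of $C$ lie in $\{0,1\}^T$.** Let $S$ be the projection of $C$ onto any three coordinates. By (2), the largest and smallest values of each coordinate, given the other two, are affine functions of those two. Their graphs are supporting planes of $S$.

At a smooth boundary point of $S$, the normal has some nonzero entry. The point then lies on the upper or lower plane of that coordinate, according to the sign of the entry, and this plane must be its tangent plane. It follows that $S$ is a polytope. It also follows that each coordinate has a positive coefficient in exactly one facet inequality and a negative coefficient in exactly one.

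Form a graph whose nodes are the facets of $S$, with each coordinate an edge joining the two facets in which it appears. Then $S$ is a product of polytopes, one for each connected component. A component with $k$ edges defines a bounded $k$-dimensional polytope, so it has at least $k+1$ nodes. It is therefore a tree, and its polytope is a simplex.

On a tree, the facet inequalities can be rescaled by positive numbers so that the two coefficients of each coordinate cancel. The slacks then have a constant sum. The sum of the slacks on one side of an edge is a nonconstant affine function of that edge's coordinate alone. At a vertex of the simplex exactly one slack is nonzero, so each coordinate takes only two values at the vertices. These values must be 0 and 1. Consequently every $Q_{df}$ is either the unit square or a triangle on three of its corners.

Next, *every face of $C$ projects onto a face of $Q_{df}$.* Indeed, let a point $y$ of a face $G$ project to $(a+b)/2$, with $a,b\in Q_{df}$. By (2), $y$ is the midpoint of two points of $C$ that project to $a$ and $b$. Both points belong to $G$, so $a$ and $b$ belong to its projection. In particular, an extreme point of $C$ projects to a vertex of every $Q_{df}$, which proves the claim of this step.

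**Step 3: $C$ is a forest restriction.** Write $d\sim f$ if $d=f$ or $Q_{df}$ is a triangle. To show transitivity, suppose that $d,f,g$ are distinct, that $d\sim g\sim f$, and that $Q_{df}$ is the square. After replacing some coordinates by one minus themselves, we may assume that $y(g)\le y(d)$ on $C$, and that one of $y(f)\le y(g)$ and $y(g)\le y(f)$ holds on all of $C$.

The first alternative gives $y(f)\le y(d)$, which contradicts $Q_{df}$ being the square. Under the second, $\{y\in C:y(d)=y(f)=y(g)\}$ is a face of $C$. It contains every point with $y(d)=y(f)=0$ and every point with $y(g)=1$, and points of both kinds exist. Its projection is thus the diagonal of the square, which is not a face. Hence $\sim$ is an equivalence relation.

An edge of $C$ along which both $y(d)$ and $y(f)$ change projects onto a diagonal of the unit square, so $d\sim f$. Every edge therefore changes coordinates in only one equivalence class. Write any $c$ as a sum $\sum_Ec_E$ of vectors supported on the classes. At a vertex that maximizes $c$, no edge increases any $c_E$, so the vertex maximizes every $c_E$. Thus $h_C(c)=\sum_Eh_C(c_E)$, and $C$ is the product of its projections onto the classes.

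Consider a factor with $k$ coordinates. Each coordinate splits the vertices of the factor into those where it equals 0 and those where it equals 1. The $k$ splits are distinct because the factor has nonempty interior. For any two of them, one of the four intersections of their parts is empty, because the corresponding projection is a triangle.

By the theorem of Buneman (1971), any such family of $k$ splits arises by placing the elements on the nodes of a tree with $k$ edges and deleting one edge at a time. Let $H_d$ be the side on which $y(d)=1$. Each vertex of the factor then equals $(\mathbb I[u\in H_d])_d$ for some node $u$. There are $k+1$ nodes, and a $k$-dimensional polytope has at least $k+1$ vertices, so every node occurs. The factor is exactly the restriction defined by this tree.

**Step 4: The bounds are not sharp.** Let $C$ not be a forest restriction, and let $P$ have full support. By Steps 1–3, $\mathcal A(P)$ is a convex body strictly contained in $\mathcal M(P)$. It therefore has a boundary point $y^*$ interior to $\mathcal M(P)$. Let $c$ be an outer normal at $y^*$, choose $g$ with $c_g\neq0$, and let $s$ be the sign of $c_g$. Choose $\delta>0$ such that $y^{**}=y^*+s\delta e_g\in\mathcal M(P)$.

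Give the middle instrument cell the law $P$ and probability $1-\gamma$. For each $d\ne g$, place one cell below it and one above it, each with the law that mixes the point $(d,y^*(d))$, with weight $1-\gamma$, and $P$, with weight $\gamma$. Both $y^*$ and $y^{**}$ lie in $C_{d,y^*(d)}$. By the linearity of (1) in $P$, the vector $y^*$ is attainable in every cell and $y^{**}$ lies in every $\mathcal M(P_z)$. The data are thus compatible even with mean independence, and the mechanical bounds admit the mean vector $y^{**}$.

In any admissible population, the two cells assigned to $d$ have $|n_z(d)-y^*(d)|\le\gamma$. MIV transfers this bound to the mean vector $n$ of the middle cell. Since $c\cdot(n-y^*)\le0$, we also have $s(n(g)-y^*(g))\le\gamma L$, where $L=\|c\|_1/|c_g|$. Averaging over cells gives

$$\big|\mathbb E[Y(d)]-y^*(d)\big|\le2\gamma\quad(d\ne g),\qquad s\big(\mathbb E[Y(g)]-y^*(g)\big)\le\gamma(1+L).$$

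If $\gamma(3+L)<\delta$, then neither $y^{**}(g)$ nor any $y^{**}(g)-y^{**}(d)$ lies within the corresponding sharp bounds. The argument applies unchanged under mean independence.

**Step 5: Constant responses.** Two treatments in the same tree have a triangular projection. If $C$ contains the constants, this triangle contains $(0,0)$ and $(1,1)$, so it orders the two potential outcomes. A group of $k$ treatments is therefore totally ordered. The $k+1$ vertices of its factor must be the $k+1$ monotone binary vectors, so the factor is MTR along a chain. Conversely, MTR along disjoint chains contains the constants. ∎

## Proof of Proposition 2

It suffices to characterize the attainable means $n$ in one cell. Put $t_0=0$. For a vector $y$, put $y(0)=0$ and define

$$s_j=\frac{y(j)-y(j-1)}{t_j-t_{j-1}},\qquad s_{T+1}=0,\qquad \kappa_j(y)=t_j(s_j-s_{j+1}).$$

Then $y=\sum_j\kappa_j(y)v_j$, and $y\in\mathcal C$ if and only if $\kappa(y)\ge0$. Attainable means lie in $\mathcal C$, so fix $n\in\mathcal C$ and write $\kappa=\kappa(n)$.

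The vector $n$ is attainable if and only if there are numbers $x_{ij}\ge0$ with

$$\sum_ix_{ij}=\kappa_j\ \text{ for all }j,\qquad\sum_jx_{ij}v_j(i)=w_i\ \text{ for all }i. \tag{7}$$

Given a population, take $x_{ij}=\mathbb E[\kappa_j(Y(\cdot))\,\mathbb I[D=i]]$ within the cell. Conversely, given (7), assign the response $(Y/w_i)\sum_jx_{ij}v_j$ to each unit with $D=i$. If $w_i=0$, then all $x_{ij}$ vanish, these units have $Y=0$, and they receive the zero response. The responses lie in $\mathcal C$, reproduce $Y$, and have mean $n$.

For fixed $\kappa$, the vectors $w$ that satisfy (7) form the polytope $\sum_j\kappa_j\operatorname{conv}\{v_j(i)e_i:i\le T\}$. By separation, $n$ is attainable if and only if

$$\lambda\cdot w\le\sum_j\kappa_j\max_i\lambda_iv_j(i)\qquad\text{for all }\lambda\in\mathbb R^T. \tag{8}$$

*Vectors $\lambda$ with a positive entry.* Let $\Lambda$ be the set of positive vectors for which $\lambda_j$ is nonincreasing and $t_j\lambda_j$ is nondecreasing in $j$. Define $\tilde\lambda_j=\max_i\lambda_i\min(t_i/t_j,1)$. Only positive $\lambda_i$ matter in this maximum, and $\Lambda$ is closed under coordinatewise maxima, so $\tilde\lambda\in\Lambda$. Also $\tilde\lambda\ge\lambda$, with equality when $\lambda\in\Lambda$. Since $w\ge0$, these cases of (8) are equivalent to

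$$\lambda\cdot w\le\lambda\cdot\kappa\qquad\text{for all }\lambda\in\Lambda.$$

Normalize $\lambda_1=1$. Each ratio $\lambda_j/\lambda_{j-1}$ lies in $[t_{j-1}/t_j,1]$. Replace the ratios by independent random endpoints of these intervals with the same means. This expresses $\lambda$ as a convex combination of the vectors $\lambda^J$, which themselves belong to $\Lambda$. Summation by parts, with $s_j$ the slopes of $n$, gives

$$\lambda^J\cdot\kappa=\sum_js_j\big(t_j\lambda^J_j-t_{j-1}\lambda^J_{j-1}\big)=\sum_{j\in J}\lambda^J_j\big(n(j)-n(j-1)\big). \tag{9}$$

These cases of (8) are therefore equivalent to (4).

*Vectors $\lambda=-\mu$ with $\mu\ge0$.* Inequality (3) is necessary, because $Y(j)\le Y\max(t_j/t_D,1)$ for every unit. It remains to show that (3) implies these cases of (8).

If some $\mu_i=0$, the right side of (8) is zero and there is nothing to prove. Otherwise normalize $\min_i\mu_i=1$ and put $\tau=\min_it_i\mu_i\in[t_1,t_T]$. Then $\min_i\mu_iv_j(i)=\min(\tau/t_j,1)$ and $\mu_i\ge\max(\tau/t_i,1)$. It is thus enough that

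$$\sum_j\kappa_j\min(\tau/t_j,1)\le\sum_iw_i\max(\tau/t_i,1).$$

This is (3) when $\tau$ is a dose, and both sides are affine in $\tau$ between consecutive doses. ∎

## Proof of Lemma 2

Define the vector $\sigma$ by the linear form

$$\sigma\cdot\lambda=\sum_{j\in J,\ j\ge2}(\lambda_{j-1}-\lambda_j)+\sum_{j\notin J}(t_j\lambda_j-t_{j-1}\lambda_{j-1}).$$

Then $\sigma\cdot\lambda^J=0$, and $\sigma\cdot\lambda^{J'}>0$ for every $J'\ne J$. The vector $\kappa(n^\circ)$ is the all-ones vector $\mathbf 1$. Set $w^J=\mathbf 1-\eta\sigma$ with $\eta>0$. By (9), the slack in (4) for the set $J'$ is $\eta\,\sigma\cdot\lambda^{J'}$, which vanishes only for $J'=J$.

At $\eta=0$, the slack in the $j$th inequality of (3) is $\sum_i|t_j/t_i-1|>0$. For small $\eta$, these inequalities remain strict and $w^J$ is positive. ∎

## Proof of Proposition 3

**Part (i).** For $x\in[0,1]^k$, define

$$n[x]=n^\circ+\varepsilon\sum_{i=1}^k2^{2i-1}x_i\,e_{4i-1}.$$

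For small $\varepsilon>0$, all these vectors lie in $\mathcal C$.

For constraint $q$, let $J_q$ contain 1 and the following two members of each block $\{4i-2,\dots,4i+1\}$:

- $4i-1$ and $4i+1$ if $a_{qi}=1$;
- $4i-2$ and $4i$ if $a_{qi}=-1$;
- $4i-1$ and $4i$ if $a_{qi}=0$.

Each omitted index halves $\lambda^{J_q}$, so $\lambda^{J_q}_{4i-3}=4^{1-i}$. In all three cases, the coefficient of $n(4i-1)$ on the left side of (4) is $2^{1-2i}a_{qi}$. At $n[x]$, that side therefore equals $\rho_q+\varepsilon\,a_q\cdot x$, where $\rho_q=\lambda^{J_q}\cdot\mathbf 1=\lambda^{J_q}\cdot w^{J_q}$.

Give cell $T+q$ the data vector $(1+\varepsilon b_q/\rho_q)\,w^{J_q}$. Inequality (4) for $J_q$ becomes $a_q\cdot x\ge b_q$. By Lemma 2, we can choose $\varepsilon$ so small that the data vector is positive and all the other inequalities hold, for every $x\in[0,1]^k$ and every $|b_q|\le k$. By Proposition 2, $n[x]$ is then attainable in this cell exactly when $a_q\cdot x\ge b_q$.

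A cell with data vector $ve_j$ has attainable set $\{n\in\mathcal C:n(j)=v\}$. Use the first $T$ cells to impose $n(j)=n[\mathbf 0](j)$ and the last $T$ cells to impose $n(j)=n[\mathbf 1](j)$, with one cell for each $j$. In both groups, put $j=1$ first and $j=3$ last.

MIV now forces $n_{T+q}=n[x^q]$ for some $\mathbf 0\le x^1\le\dots\le x^R\le\mathbf 1$. The first and last constraints give $\sum_ix_i^1\ge\sum_ix_i^R$, so all the $x^q$ equal a common point $x\in\Pi$. Conversely, every $x\in\Pi$ gives an admissible array, with $n[\mathbf 0]$ in the first group, $n[x]$ in the middle cells and $n[\mathbf 1]$ in the last group.

By the order of the cells, every admissible array has $n_z(1)\ge n^\circ(1)$ throughout. It also has $n_z(3)\le n[\mathbf 0](3)$ in the first group and $n_z(3)\le n[\mathbf 1](3)$ in the last group. The arrays just constructed attain all these bounds. The sharp upper bound is therefore

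$$n^\circ(3)-n^\circ(1)+\frac{2\varepsilon}{K}\Big(T+R\max_{x\in\Pi}x_1\Big).$$

**Part (ii).** We first construct a program whose value has many affine pieces. The construction uses the folding idea of Ben-Tal and Nemirovski (2001) with the tent maps of Yarotsky (2017). For $\theta\in[0,1]$, maximize $x_1$ over variables in $[0,1]$ subject to $g_0=\theta$, $x_1=\sum_{j=1}^rg_j$, and

$$g'_j=g_j,\qquad g_j+g_j'\le g_{j-1},\qquad g_j+g_j'+g_{j-1}\le4^{1-j}\qquad(j=1,\dots,r).$$

Adjoin the complement of each variable, write each equality as two inequalities, and add the two constraints on the total. This gives a program as in part (i) with $k=4r+4$ and $R=8r+10$, and hence with the stated $T$ and $K$.

In the variables $u_j=4^jg_j$, the constraints read $0\le u_j\le\psi(u_{j-1})$, where $\psi(u)=2\min(u,1-u)$. The value $V_r$ satisfies $V_0=0$ and

$$V_r(\theta)=\tfrac14\max_{0\le u\le\psi(\theta)}\big[u+V_{r-1}(u)\big].$$

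If all slopes of $V_{r-1}$ lie in $(-1,1)$, the maximum is attained at $u=\psi(\theta)$. Each slope $s$ of $V_{r-1}$ then produces the two slopes $\pm(1+s)/2$ of $V_r$. By induction, $V_r$ has $2^r$ distinct slopes, all in $(-1,1)$.

The data vectors in part (i) are affine in $\theta$. They are therefore generated by mixing the data distributions for $\theta=0$ and $\theta=1$ with weights $1-\theta$ and $\theta$. Along this mixture, every leaf of a formula is affine in $\theta$, and the sharp upper bound is $\alpha+\beta V_r(\theta)$.

It remains to show that a formula with $\ell$ affine leaves has at most $\ell^7$ affine pieces. We use the balancing argument of Brent (1974). The case $\ell=1$ is clear. For $\ell\ge2$, descend from the root through larger subtrees until reaching a subformula $G$ with at most $2\ell/3$ leaves. It has more than $\ell/3$ leaves.

The whole formula can be written as

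$$\min\{U,\ \max(L,\ G+S)\},$$

where each of $L$, $S$ and $U$ uses every leaf outside $G$ at most once and no other leaves. To see this, start at $G$ with $(L,S,U)=(-\infty,0,\infty)$ and move toward the root.

- Adding a subformula $F$ adds it to each of $L$, $S$ and $U$.
- Taking a maximum with $F$ replaces $L$ and $U$ by their maxima with $F$.
- Taking a minimum with $F$ replaces $U$ by $\min(U,F)$.

Infinite terms are simplified away. By induction, each of $G$, $L$, $S$ and $U$ has at most $p=(2\ell/3)^7$ pieces. A sum of functions with $p_1$ and $p_2$ pieces has at most $p_1+p_2$ pieces, and their maximum or minimum has at most $2(p_1+p_2)$. The whole formula thus has at most $14p\le\ell^7$ pieces. A formula for the sharp bound must therefore have $\ell^7\ge2^r$. ∎
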